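# The Almost Everywhere Convergence of Best Polynomial $L_p$ Approximations

Claude

*Autonomous unpublished manuscript*

*For $1<p<\infty$ it is proved that the best $L_p$ approximations to a real function $f\in L_p$, by trigonometric polynomials or by algebraic polynomials on an interval, converge to $f$ almost everywhere as the degree increases. A weak type maximal inequality is obtained. No smoothness is required of $f$, and in the trigonometric case any periodic $A_\infty$ weight is allowed.*

A best $L_p$ approximation is defined by an integral, but it is often wanted as a pointwise approximation, as in the Pólya algorithm. In support of that algorithm Fletcher, Grant and Hebden [6] showed that, on a continuum and for $p\ge2$, the best approximation from a fixed space is differentiable in $p$. Their argument rests on a lower bound for a Hessian matrix weighted by $|r|^{p-2}$, where $r$ is the error curve. This bound comes from compactness and says nothing as the dimension grows. The present paper obtains a substitute which is uniform in the degree, and uses it to settle almost everywhere convergence when $p$ is fixed and the degree increases.

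For $p=2$ the approximations are Fourier sums and the result is Carleson's theorem [3]; for Legendre and generalized Jacobi series see [13, 1]. Hunt's extension [9] to $f\in L_p$ concerns the same linear operators, whereas best $L_p$ approximation is nonlinear for $p\ne2$. In that case Jackson [10] (see also [8, Section 6.2]) bounded the uniform error by $Cn^{1/p}$ times the Chebyshev error, which gives convergence for sufficiently smooth $f$. No theorem for general $f$ appears to have been published for any $p\ne2$.

The organization of the proof by pairs of intervals and frequencies comes from [3, 5, 11], although Carleson's theorem is not used. Counting such pairs by a Szegő-type logarithmic quantity is suggested by [12], and localizing that quantity by the Poisson kernel is related to [2].

Let $w$ be a $2\pi$-periodic $A_\infty$ weight. This means that its arithmetic mean over any interval is at most a constant times its geometric mean. Let $\mathcal T_n$ denote the real trigonometric polynomials of degree at most $n$. For real periodic $f$ with $\phi=|f|^pw$ integrable over a period, $B_nf$ is the solution of

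$$\min_{S\in\mathcal T_n}\int_0^{2\pi}|f-S|^pw\,dx. \tag{1}$$

Let $w_n(x)$ be the mean of $w$ over $|t-x|\le1/(n+1)$.

**THEOREM.** *Let $1<p<\infty$ and let $w$ and $f$ be as above. Then $B_nf\to f$ almost everywhere. Moreover there are $C,\delta>0$, depending only on $p$ and $w$, such that for every $\alpha>0$*

$$\Big|\Big\{x\in[0,2\pi):\sup_nw_n(x)|B_nf(x)|^p>\alpha\Big\}\Big|\le C\int_0^{2\pi}\min\Big\{\frac\phi\alpha,\Big(\frac\phi\alpha\Big)^{1+\delta}\Big\}dx. \tag{2}$$

For $w=1$, (2) shows that $\sup_n|B_nf|$ is of weak type $(p,p)$, and is bounded on $L_q$ for $p<q<p(1+\delta)$.

**COROLLARY.** *Let $1<p<\infty$. The best $L_p$ approximations by algebraic polynomials to a real $f\in L_p[-1,1]$ converge to $f$ almost everywhere. The same holds in $L_p$ with any weight $(1-x)^a(1+x)^b$, $a,b>-1$.*

This follows on putting $x=\cos t$, since $|\sin(t/2)|^{2a+1}|\cos(t/2)|^{2b+1}$ is an even $A_\infty$ weight and $B_n$ then preserves evenness.

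Some notation is needed. Constants, including those implied by $\lesssim$ and $\asymp$, depend only on $p$ and $w$, and $p'=p/(p-1)$. For $z=x+iy$ with $y>0$ put

$$P_z[g]=\frac1\pi\int_{\mathbb R}\frac{y\,g(t)\,dt}{(t-x)^2+y^2},\qquad \langle g\rangle_z=P_z[gw],\qquad F(z)=P_z[\phi],\qquad W(z)=e^{P_z[\log w]}.$$

An $A_\infty$ weight is doubling and its logarithm has bounded mean oscillation [7]. Hence $W(z)$ is comparable to the mean of $w$ over $[x-y,x+y]$.

Let $\mathcal P_m$ be the complex span of $1,e^{it},\dots,e^{imt}$. Polynomials are evaluated at complex points by analytic continuation. Jensen's inequality gives

$$W(z)|h(z)|^p\le\langle|h|^p\rangle_z\qquad(h\in\mathcal P_m). \tag{3}$$

Conversely there is such a polynomial $h_z$, of degree at most $1/y$, with

$$h_z(z)=1,\qquad\langle|h_z|^p\rangle_z\lesssim W(z). \tag{4}$$

By the doubling property, a multiple of $\big(\sum_{0\le j\le1/(Ay)}e^{ij(t-x)}\big)^A$ will do, where $A$ is a large fixed integer.

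For Euclidean vectors put $J(a)=|a|^{p-2}a$ and $V(a)=|a|^{p/2-1}a$, and for $t\ge0$ put $Q_b(t)=(|b|+t)^{p-2}t^2$. The standard inequalities (see [4])

$$|a|^p-|b|^p-pJ(b)\cdot(a-b)\asymp(J(a)-J(b))\cdot(a-b)\asymp|V(a)-V(b)|^2\asymp Q_b(|a-b|) \tag{5}$$

hold, and $|J(a)-J(b)|\,|a-b|$ is comparable to the same quantities. The function $Q_b(t)/t$ increases, $Q_b(2t)\lesssim Q_b(t)$, and $Q_b(st)\le s^{\min(p,2)}Q_b(t)$ for $s\le1$. It follows that, for each $\epsilon>0$,

$$|J(a)-J(b)|\,t\le C_\epsilon|V(a)-V(b)|^2+\epsilon Q_b(t). \tag{6}$$

Functions with values in $\mathbb R\times\mathbb C$ are given the metric
$$d_z(v,v')=\langle|V(v)-V(v')|^2\rangle_z^{1/2}.$$
As an argument of $d_z$, a real polynomial $S$ stands for $(S-f,0)$. Put $g_S=wJ(S-f)$, so that the normal equations of (1) are $g_S\perp\mathcal T_n$, orthogonality being with respect to $dx$. Finally, put $g^+(z)=\sum_{j\ge0}\hat g(j)e^{ijz}$, and say that $g$ has *gap* $N$ if $\hat g(j)=0$ for $-N<j<0$.

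Eight lemmas will be used. Lemmas 1–3 concern localized approximation problems, and Lemma 4 counts the places where their values fall quickly with the degree. Lemma 5 replaces the Hessian bound away from these places. Lemmas 6–8 show that the local error is then seldom amplified.

**LEMMA 1.** (i) *If $g$ has gap $N$ and $h\in\mathcal P_m$, $m<N$, then*

$$|P_z[gh]-g^+(z)h(z)|\le P_z[|gh|]\big/(e^{(N-m)y}-1). \tag{7}$$

(ii) *If $D\in\mathcal T_m$, $n\ge1$, and $g$ is real with $g\perp\mathcal T_{n-1}$, then*

$$P_z[Dg]=2\operatorname{Re}D(z)g^+(z)\qquad(m\le n), \tag{8}$$

$$|D(z)g^+(z)|\lesssim e^{(m-n)y}\langle|D|^p+|g/w|^{p'}\rangle_z\qquad(ny\ge1). \tag{9}$$

(iii) *If $D\in\mathcal T_m$, $m\ge1$ and $z=x+i/m$, then $W(z)|D(x)|^p\lesssim\langle|D|^p\rangle_z$.*

*Proof.* If $g$ has gap $N$, then

$$(1-e^{-2Ny})(P_z[g]-g^+(z))=P_z\big[g\,(e^{iN(t-x)-Ny}-e^{-2Ny})\big], \tag{10}$$

as may be checked for each frequency. Since $gh$ has gap $N-m$ and $(gh)^+=g^+h$, (7) follows. Equation (8) is also checked frequency by frequency.

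By (3), $|D(z)|\le e^{my}W(z)^{-1/p}\langle|D|^p\rangle_z^{1/p}$. Applying (7) to $ge^{-int}$, which has gap $2n$, and to $h_z$ gives
$$|g^+(z)|\lesssim e^{-ny}W(z)^{1/p}\langle|g/w|^{p'}\rangle_z^{1/p'}.$$
This proves (9).

The same bound for $D$, with the doubling property, gives $|D(\xi\pm i/m)|^p\lesssim(1+m|\xi-x|)^C\langle|D|^p\rangle_z/W(z)$. Part (iii) follows because the Poisson kernel of a strip decays exponentially.

For $n\ge1$ let $S_{n,z}$ minimize $\langle|S-f|^p\rangle_z$ over $\mathcal T_n$. The *excess* of $S\in\mathcal T_n$, the degree being understood, is

$$E_z(S)=\langle|S-f|^p\rangle_z-\langle|S_{n,z}-f|^p\rangle_z\asymp d_z(S,S_{n,z})^2, \tag{11}$$

where (5) has been used. Define
$$M_n=\{S\in\mathcal T_n:g_S\perp\mathcal T_{n-1}\}.$$
This set contains $B_nf$ and does not depend on $z$.

**LEMMA 2.** *For every $z$ the map $S\mapsto S(z)$ is a homeomorphism of $M_n$ onto $\mathbb C$. On $M_n$, the excess $E_z(S)$ is a convex function of $S(z)$ with compact sublevel sets. The polynomial $S=S_{n,z}$ belongs to $M_n$ and has $g_S^+(z)=0$.*

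*Proof.* Evaluation at $z$ maps $\mathcal T_n$ onto $\mathbb C$. Minimize $E_z(S)$ with $S(z)$ prescribed. The variations $|e^{it}-e^{iz}|^2D$, with $D\in\mathcal T_{n-1}$, vanish at $z$, and their first factor cancels the periodized Poisson kernel. Thus the minimizer lies in $M_n$.

Conversely, by (8), every $S\in M_n$ is the minimizer for its own value $S(z)$. Strict convexity and coercivity give uniqueness, continuous dependence and the assertions about $E_z$. The last statement follows from (8) and the normal equations of $S_{n,z}$.

An auxiliary problem is now introduced. For $\tau>0$ and $n\ge0$ let

$$u_n(z)=\min\Big\{\tfrac1p\langle|v|^p\rangle_z-\tau\log|h(z)|:\ v=(S-f,h),\ S\in\mathcal T_n,\ h\in\mathcal P_{2n}\Big\}. \tag{12}$$

This is nonincreasing in $n$. Put $\phi_\tau=\phi\mathbf 1_{\{\phi>\tau\}}$ and

$$u_*=\frac\tau p\Big(1+\log\frac{W(z)}\tau\Big),\qquad u^*=u_*+C_1(\tau+P_z[\phi_\tau]).$$

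Both functions are harmonic. By (3), $u_n\ge u_*$. The choice $S=0$, $h=(\tau/W(z))^{1/p}h_z$ shows that $u_n\le u^*$ when $ny\ge1$, for a suitable $C_1\ge1$.

Normalize a minimizer by $h(z)>0$ and write $wJ(v)=(g,\bar\chi)$. Its normal equations are

$$P_z[gD]=0\quad(D\in\mathcal T_n),\qquad P_z[\chi q]=\tau q(z)/h(z)\quad(q\in\mathcal P_{2n}). \tag{13}$$

Taking $D=S$ and $q=h$ gives

$$\langle|v|^{p-2}|h|^2\rangle_z=\tau,\qquad\langle|v|^p\rangle_z=\tau-P_z[gf]\lesssim F(z)+\tau. \tag{14}$$

If $n\ge1$, then also

$$g\perp\mathcal T_{n-1},\qquad\chi\text{ has gap }2n,\qquad\chi^+(z)h(z)=\tau. \tag{15}$$

The first assertion follows as in Lemma 2. The second follows by taking $q=|e^{it}-e^{iz}|^2e^{ijt}$ with $0<j<2n$. For the third, take $q=1$ and use (10) with $N=2n$, noting that the polynomial on its right vanishes at $z$.

Subharmonicity below refers to the variable $e^{i\zeta}$ in the whole unit disc.

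**LEMMA 3.** *Given $z$, $n\ge1$ and $L\ge1$, there are a superharmonic function $H^+$ and a subharmonic function $H^-$ such that*

(i) *$u_n\le H^+$ everywhere, with equality at $z$;*

(ii) *$H^-(\zeta)\le u_m(\zeta)$ whenever $0\le m\le n-L/\operatorname{Im}\zeta$;*

(iii) *$0\le u_n(z)-H^-(z)\lesssim e^{-L}(F(z)+\tau)$.*

*Proof.* With the minimizer at $z$, take $H^+(\zeta)=\frac1p\langle|v|^p\rangle_\zeta-\tau\log|h(\zeta)|$ and

$$H^-(\zeta)=-P_\zeta[gf]-\tfrac1{p'}\langle|v|^p\rangle_\zeta+\tau+\tau\log\frac{|\chi^+(\zeta)|}\tau-Ce^{-L}\big(\langle|v|^p\rangle_\zeta+F(\zeta)+\tau\big).$$

Part (i) is clear, and (iii) follows from (14) and (15).

Let $v'=(S'-f,h')$ attain $u_m(\zeta)$, with $h'$ rotated so that $\chi^+(\zeta)h'(\zeta)\ge0$. Young's inequality gives

$$\tfrac1p|v'|^pw\ge g(S'-f)+\operatorname{Re}\chi h'-\tfrac1{p'}|v|^pw.$$

By (7)–(9) and (14), both $P_\zeta[gS']$ and $P_\zeta[\chi h']-\chi^+(\zeta)h'(\zeta)$ are absorbed by the last term of $H^-$. Since $st-\tau\log t\ge\tau+\tau\log(s/\tau)$, part (ii) follows.

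From now on $\sigma>0$ is sufficiently small in terms of $p$ and $w$, and
$$L=L(\sigma)=\lceil\log^2(1/\sigma)\rceil.$$
An *interval* $I$ of generation $k\ge0$ has the form $2\pi2^{-k}[j,j+1)$. Put $y_I=2^{-k}$, and let $z_I$ be the point at height $y_I$ above its midpoint. Total lengths are counted modulo $2\pi$.

A pair $(I,n)$ is *admissible* if $n\ge2L2^k$ and $F\le1/\sigma$ on $I+iy_I$. Its *window* is $(n-L2^k,n+L2^k]$. An admissible pair is *$\tau$-heavy* if

$$u_{n-L2^k}(z)-u_{n+L2^k}(z)>4C_1\tau\qquad\text{for all }z\in I+iy_I. \tag{16}$$

**LEMMA 4.** *Let $\tau\ge\sigma$. Any finite set of $\tau$-heavy pairs has a subset $\{(I_j,n_j)\}$ with*
$$\sum|I_j|\lesssim\tau^{-1}\int_0^{2\pi}\phi_\tau\,dx,$$
*such that each pair $(I,n)$ of the set satisfies $I\subset I_j$ and $|n-n_j|\le20L/y_I$ for some $j$.*

*Proof.* Go through the pairs in order of generation, selecting each one which is not yet covered in this sense. Distinct selected pairs with $I\subset I'$ then satisfy

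$$|n-n'|>20L/y_I. \tag{17}$$

Consider the random points $z_k=x_k+i2^{-k}$, where $x_0$ is uniform modulo $2\pi$ and the increments $x_{k+1}-x_k$ are independent Cauchy variables of scale $2^{-k-1}$. Each step is distributed by harmonic measure. Thus the subharmonic functions above give submartingales, and the harmonic ones give martingales. A selected pair of generation $k$ is *visited* if $x_k\in I$ modulo $2\pi$. The expected number of visited pairs is $\sum|I_j|/2\pi$.

A family of disjoint *blocks* $(a,b]$ is maintained along the path, starting with the single block $(-\infty,0]$. At time $k$ three operations are performed.

1. Each finite block is enlarged to $(a-L2^k,b]$, where $a$ was its left end at its creation.
2. Each visited pair of generation $k$ whose window misses all these blocks is *accepted*, and its window becomes a block. These windows are disjoint by (17).
3. Each maximal run of two or more blocks separated by distances at most $3L2^k$ is replaced by its convex hull, which is a newly created block.

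By the third operation, the blocks remain disjoint at the next enlargement, and finite left ends at time $k$ are at least $2^k$. By induction, after time $k$ every positive point of a block is within $8L2^k$ of the frequency of an accepted pair.

A visited pair $(I,n)$ which is not accepted therefore has $|n-n_0|\le10L/y_I$ for some pair $(I_0,n_0)$ accepted earlier. For fixed $n_0$, the selected pairs satisfying this inequality have disjoint intervals, by (17). Given the path up to the time $k_0$ of acceptance, the density of every later $x_k$ is at most twice the Poisson kernel at $z_{k_0}$. So the expected number of these pairs visited later is at most 2. If $N$ is the total number of accepted pairs, it follows that

$$\sum|I_j|\le6\pi\,\mathbb EN. \tag{18}$$

At time $k$ give $(a,b]$ the mass $\bar u_a(z_k)-\bar u_b(z_k)$, where $\bar u_n=\min(u_n,u^*)$ and $\bar u_{-\infty}=u^*$. Mass is nonnegative and additive, and its total is at most $u^*-u_*$. An accepted window has mass greater than $4C_1\tau$.

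Attach the function $H=0$ to the initial block. To any other block attach, at its creation, $H=H^--H^+$, where $H^-$ and $H^+$ come from Lemma 3 at the current point, for the left and right ends respectively. For an infinite block take $H^-=u^*$. Then $H$ is subharmonic, and $H(z_k)$ is at most the mass of the block for as long as the block survives. At creation it falls short of the mass by at most $U(z_k)$, where $U=Ce^{-L}(F+\tau)$ is harmonic.

Let $s_k$ be the number of finite blocks and $N_k$ the number of accepted pairs after time $k$, and put
$$X_k=\sum_{\rm blocks}H(z_k)-s_kU(z_k)-2C_1\tau N_k.$$
Suppose that at time $k$ there are $\nu$ acceptances and $\mu$ mergers of runs. At most $\nu+\mu$ blocks are created, and $s_k\le s_{k-1}+\nu-\mu$. At the fixed point $z_k$, the operations therefore increase this expression by at least $\nu(2C_1\tau-2U(z_k))$. That is nonnegative, because $F(z_k)\le1/\sigma$ when $\nu>0$.

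Hence $X_k$ is a submartingale with $X_0\ge0$. The sum $\sum H$ vanishes if $N=0$, so at the last generation

$$2C_1\tau\,\mathbb EN\le C_1\tau\,\mathbb P(N\ge1)+\frac{C_1}{2\pi}\int_0^{2\pi}\phi_\tau\,dx.$$

Since $\mathbb P(N\ge1)\le\mathbb EN$, the lemma follows from (18).

An admissible pair is *light* if it is not $\tau$-heavy for any $\tau=2^j\sigma$, $j\ge0$. Let $U_I$ be the box $\{x\in\bar I,\ y_I\le y\le2y_I\}$, except that $U_I=\{y\ge1\}$ in generation zero. Put
$$A_I(S)=E_{z_I}(S)+\sigma.$$

**LEMMA 5.** *There is a constant $C_2$ with the following property. Let $(I,n)$ be light, $|m-n|\le1/y_I$, $S\in M_n$ and $T\in M_m$. Put $\Psi_S=Sg_S^++C_2\sigma$. Then for $z\in U_I$*

$$\operatorname{Re}\Psi_S(z)\asymp|\Psi_S(z)|\asymp A_I(S), \tag{19}$$

$$d_z(S,T)^2+e^{-|m-n|y}|(S-T)(z)(g_S-g_T)^+(z)|\lesssim A_I(S)+A_I(T), \tag{20}$$

$$A_I(S)+d_z(S,T)^2\asymp A_I(T)+d_z(S,T)^2. \tag{21}$$

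*Proof.* Fix $\tau=2^j\sigma$ and a point $z_\tau$ where (16) fails. In the variable $e^{iz}$, take a hyperbolic disc $\mathcal D$ of fixed radius about $z_\tau$, such that the concentric disc of half the radius contains $U_I$. On $\mathcal D$ the Poisson kernels are comparable and $y\gtrsim y_I$. The subscript of $d$ may therefore be dropped.

Let $v_1=(R-f,h_1)$ and $v_2=(R_2-f,h_2)$ be the normalized minimizers of (12) at $z_\tau$, for the degrees $n-L/y_I$ and $n+L/y_I$ respectively. Write $wJ(v_2)=(g,\bar\chi)$ and $\beta=h_1(z_\tau)/h_2(z_\tau)$. By (5) and (13), the difference of the two minima is at least
$$c\,d(v_1,v_2)^2+\tau(\beta-1-\log\beta).$$
Also $d(v_1,R)^2\asymp\tau$ by (14). With (15) this gives

$$d(v_1,R)^2+d(v_2,R)^2\lesssim\tau,\qquad|\chi^+(z_\tau)h_1(z_\tau)|=\beta\tau\asymp\tau. \tag{22}$$

Put $D=T-R$ and $\gamma=g_T-g=(g_T-g_R)+(g_R-g)$. By (8), (5), (6) and (22), on $\mathcal D$,
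$$2\operatorname{Re}D\gamma^+=P_z[D\gamma]\ge c\,d(T,R)^2-C\tau.$$
By (9) and (14),

$$|Tg_T^+-D\gamma^+|=|Rg_T^++Dg^+|\lesssim e^{-cL}\big(\sigma^{-1}+\tau+d(T,R)^2\big). \tag{23}$$

Thus, for small $\sigma$,

$$\operatorname{Re}Tg_T^+\ge c\,d(T,R)^2-C\tau. \tag{24}$$

This holds for every member of $M_m$. Applied at $z_I$ to $S_{m,z_I}$, it gives $d(S_{m,z_I},R)^2\lesssim\tau$ by Lemma 2. Hence, by (11),

$$A_I(T)+\tau\asymp d(T,R)^2+\tau. \tag{25}$$

The same statements hold for $S$. The choice $\tau=\sigma$ now proves (21), the bound for the first term of (20), and $\operatorname{Re}\Psi_S\gtrsim A_I(S)$ for large $C_2$.

For the remaining bounds choose $\tau\asymp A_I(S)+A_I(T)$. Let $(D,\gamma)$ now be either $(S-R,\,g_S-g)$ or $(S-T,\,g_S-g_T)$. Then $D\in\mathcal T_a$ and $\gamma\perp\mathcal T_{b-1}$, where $a=b=n$ in the first case, and $a=\max(m,n)$, $b=\min(m,n)$ in the second.

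By (22) and (25), each of $S,T,v_1,v_2$ is within $C\sqrt\tau$ of $R$. Note that $|\chi|\le w|J(v_2)-J(R-f,0)|$. Inequalities (5) and (6), with base point $(R-f,0)$, therefore give
$$P_z\big[(|\gamma|+|\chi|)(|D|+|h_1|)\big]\lesssim\tau.$$
Three applications of (7) show that on $\mathcal D$
$$|\chi^+e^{iaz}D|\lesssim\tau,\qquad|e^{-ibz}\gamma^+h_1|\lesssim\tau,\qquad|\chi^+h_1|\lesssim\tau.$$

The functions $G=e^{i(a-b)z}D\gamma^+$ and $K=\chi^+h_1$ are analytic in $e^{iz}$, and these bounds give
$$\log|G|\le\log(C\tau)+\log(C\tau/|K|).$$
The last term is nonnegative. By (22) and Jensen's inequality, its mean on $\partial\mathcal D$ with respect to harmonic measure at $z_\tau$ is bounded. Subharmonicity and Harnack's inequality give $|G|\lesssim\tau$ on $U_I$. The second choice of $(D,\gamma)$ completes (20). The first, with $T=S$ and (23), completes (19).

By (19), $A_I(S)\asymp A_{I'}(S)$ whenever $(I,n)$ and $(I',n)$ are light and their boxes meet.

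Call two intervals of the same generation *neighbours* if their indices differ by at most $L$. Call $(I,n)$ *free* if $(I',n)$ is light for every neighbour $I'$ of every interval containing $I$. This property passes from $I$ to the intervals containing it. In the next two lemmas $n$ is fixed, and the intervals themselves are called free. The first uses the classical device of taking powers of an analytic function with values in a sector (see [14, Chapter VII]).

**LEMMA 6.** *There is a constant $q\in(1,2]$ with the following property. If $I_0$ is free, $S\in M_n$ and $\rho\ge1$, then the free intervals $I\subset I_0$ with $A_I(S)/A_{I_0}(S)\notin(1/\rho,\rho)$ have a union of length $\lesssim\rho^{-q}|I_0|$. In particular, for free $I\subset I_0$,*

$$(|I|/|I_0|)^{1/q}\lesssim A_I(S)/A_{I_0}(S)\lesssim(|I_0|/|I|)^{1/q}. \tag{26}$$

*Proof.* By (19), $|\arg\Psi_S|\le\theta<\pi/2$ on the boxes of light pairs, with $\theta$ a constant. Fix $q$ with $q\theta<\pi/2$, and then a small constant $\epsilon$.

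Treat the large and the small ratios separately. Vitali's lemma gives a finite subfamily $\mathcal I$ whose dilates by $4/\epsilon$ are disjoint, and whose total length is at least a constant times that of the union. Put
$$\eta(x)=\min_{I\in\mathcal I}\big(y_I+\epsilon\operatorname{dist}(x,I)\big).$$
This function is $\epsilon$-Lipschitz and equals $y_I$ on each $I\in\mathcal I$. Since $L$ is large, the region $y\ge\eta(x)$ is covered by boxes of light pairs. So $\Psi_S^{\pm q}$ is analytic and bounded there.

Let $x_0$ be the midpoint of $I_0$ and let $Y=|I_0|/\epsilon$. Then $\eta(x)\le\epsilon(|x-x_0|+2Y)$, and the residue theorem gives

$$\frac1\pi\int_{y=\eta(x)}\Psi_S(z)^{\pm q}\frac{Y\,dz}{(z-x_0)^2+Y^2}=\Psi_S(x_0+iY)^{\pm q}.$$

The argument of the integrand, including $dz$, is at most $q\theta+O(\epsilon)<\pi/2$ in modulus. The right side has modulus comparable to $A_{I_0}(S)^{\pm q}$, since $x_0+iY$ lies a bounded number of generations above $I_0$. Taking real parts gives
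$$\sum_{I\in\mathcal I}A_I(S)^{\pm q}|I|\lesssim A_{I_0}(S)^{\pm q}|I_0|,$$
and the lemma follows.

**LEMMA 7.** *Let $I_0$ be free, $s\ge\sigma$ and $\rho\ge1$. Call a free interval $I$ bad if there exist $I'$ with $I\subset I'\subset I_0$ and $S\in M_n$ such that $A_{I'}(S)\le s$ and $A_I(S)\ge\rho s$. Then the union of the bad intervals has length $\lesssim\rho^{-r}|I_0|$, where $r=(q+1)/2>1$.*

*Proof.* Let $\Gamma$ be a large constant, $t=\Gamma s$ and $z_0=z_{I_0}$. Identify $M_n$ with the plane by evaluation at $z_0$. Inscribe in the convex body $\{A_{I_0}\le t\}$ a triangle $abc$ of maximal area. The triangle $\Delta$ with vertices $a+b-c$, $b+c-a$, $c+a-b$ then contains the body.

By (5), (11) and the doubling property of $Q$, the corresponding combinations of polynomials have excess $\lesssim t$. Members of $M_n$ minimize the excess for their value at $z_0$, so the same is true of the vertices of $\Delta$. By convexity, $A_{I_0}\asymp t$ on $\partial\Delta$.

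Divide a side of $\Delta$ into $2^l$ equal parts by points $S_i$. By (5) and (8),

$$\sum_id_{z_0}(S_i,S_{i+1})^2\asymp\sum_i\operatorname{Re}\,(S_{i+1}-S_i)(z_0)\,(g_{S_{i+1}}-g_{S_i})^+(z_0)\lesssim2^{-l}t,$$

because the first factor is independent of $i$ and the second telescopes.

Let $Z_l$ be the sum of $w|V(S_i-f)-V(S_{i+1}-f)|^2$ over these subdivisions of the three sides. For $\nu=2^j$ put $Z=\sum_{l>j}2^{(l-j)/2}Z_l$, so that $P_{z_0}[Z]\lesssim t/\nu$. By successive bisection and the Cauchy–Schwarz inequality, each $S\in\partial\Delta$ satisfies
$$d_z(S,S_i)^2\lesssim P_z[Z]\qquad\text{for all }z,$$
where $S_i$ is one of the $3\nu$ division points of order $j$.

The intervals $I\subset I_0$ with $P_{z_I}[Z]>\beta$ have a union of length $\lesssim|I_0|t/(\nu\beta)$. This follows from the Hardy–Littlewood inequality for the part of $Z$ in $3I_0$, and from comparison of kernels for the rest. Applying Lemma 6 to the division points and using (11), one obtains, for unions over free $I\subset I_0$,

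$$\Big|\bigcup\{I:\max_{\partial\Delta}A_I\ge\rho t\}\Big|\lesssim\Big(\nu\rho^{-q}+\frac1{\nu\rho}\Big)|I_0|\lesssim\rho^{-r}|I_0|, \tag{27}$$

$$\Big|\bigcup\{I:\min_{\partial\Delta}A_I\le t/\rho\}\Big|\lesssim\Big(\nu\rho^{-q}+\frac\rho\nu\Big)|I_0|\lesssim\rho^{1-r}|I_0|. \tag{28}$$

Here $\nu\asymp\rho^{r-1}$ in (27) and $\nu\asymp\rho^r$ in (28).

The *successors* of $I_0$ are the maximal free $I\subset I_0$ for which $\{A_I\le s\}\not\subset\Delta$. The set $\{A_I\le\sqrt\Gamma s\}$ is connected, by Lemma 2. It therefore lies in $\Delta$ if it contains $S_{n,z_0}$ and misses $\partial\Delta$. By Lemma 6 for $S_{n,z_0}$, and by (28) with $\rho=\sqrt\Gamma$, the successors have total length at most $|I_0|/2$ if $\Gamma$ is large. Repeat the construction in each successor, and so on. All the intervals obtained, including $I_0$, have total length at most $2|I_0|$.

Let $I$ be bad, with $I'$ and $S$ as in the statement. Then $S$ lies in the triangle $\Delta$ belonging to the smallest constructed interval which contains $I'$. Evaluation at $z_I$ is a homeomorphism under which $A_I$ is convex, so the maximum of $A_I$ on $\Delta$ is attained on $\partial\Delta$. The result follows by summing (27), with $\rho/\Gamma$ in place of $\rho$, the case $\rho<\Gamma$ being trivial.

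**LEMMA 8.** *Let $(I,m)$ and $(I,n)$ be free, $I\subset I_1$ and $|m-n|\le1/y_{I_1}$. For each $T\in M_m$ there is $S\in M_n$ with*
$$A_{I_1}(S)\lesssim A_{I_1}(T),\qquad A_I(T)\lesssim A_I(S)+A_{I_1}(T).$$

*Proof.* Let $\eta$ be a small constant power of 2, to be chosen below. If $|I|>\eta|I_1|$, take $S=S_{n,z_{I_1}}$ and use (26). Otherwise choose $S\in M_n$ with $S(z_I)=T(z_I)$. Put $D=S-T$, $\gamma=g_S-g_T$, $A=A_{I_1}(S)+A_{I_1}(T)$ and
$$G(z)=P_z[D\gamma]-2\operatorname{Re}D(z)\gamma^+(z).$$
By (8), this harmonic function depends on only finitely many Fourier coefficients of $\gamma$. It is therefore continuous up to the real axis, where it vanishes.

Consider $G$ at height $y_{I_1}$, above an interval $I'$ lying $j$ places from $I_1$ in the same generation. If $j\le L$, then $I'$ can be reached from $I_1$ through $O(\log(2+j))$ touching boxes, by going up, across and down. These are light for both $m$ and $n$. So (19) and (20) give $|G|\lesssim(1+j)^CA$. For $j>L$, (9) and comparison of kernels give $|G|\lesssim j^2(\sigma^{-1}+A)$.

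Seen from $z_I$, the harmonic measure of this part of the boundary of the strip $0<y<y_{I_1}$ is $\lesssim e^{-j}|I|/|I_1|$. Since $L^2e^{-L}\sigma^{-1}\le\sigma\le A$, it follows that

$$d_{z_I}(S,T)^2\asymp G(z_I)\lesssim A|I|/|I_1|. \tag{29}$$

Let $I\subset I_2\subset I_1$ with $|I_2|=\eta|I_1|$. The kernel at $z_{I_2}$ is at most $C|I_2|/|I|$ times that at $z_I$, so $d_{z_{I_2}}(S,T)^2\lesssim\eta A$. By (26) and (21),
$$\eta^{1/q}A_{I_1}(S)\lesssim A_{I_2}(S)\lesssim\eta^{-1/q}A_{I_1}(T)+\eta A,$$
with constants independent of $\eta$. As $q>1$, a sufficiently small $\eta$ gives the first assertion. The second follows from (21) and (29).

## Proof of the Main Theorem

Put $\delta=(r-1)/8$ and $\Sigma=\int_0^{2\pi}\min(\phi,\phi^{1+\delta})\,d x$. Let $\Omega$ be the set where the Hardy–Littlewood maximal function of $\phi$ exceeds 1, so that $|\Omega|\lesssim\Sigma$. Call an interval *good* if it is not contained in $\Omega$. Fix an integer $n^*$; no constant below depends on it.

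For small $\lambda>0$ put $\sigma=\lambda^{1+\delta}$ and $\Lambda(\lambda)=30L(\sigma)$. A pair $(I,m)$ is *$\lambda$-large* if $I$ is good and
$$\Lambda(\lambda)/y_I\le m\le n^*,\qquad E_{z_I}(B_mf)>\lambda.$$
A pair $(I_0,n)$ *$\lambda$-covers* $(I,m)$ if $I\subset I_0$ and $|m-n|\le\Lambda(\lambda)/y_I$. Let $N(\lambda)$ be the infimum of the total lengths of families which $\lambda$-cover every $\lambda$-large pair. It will be shown that, with $L=L(\sigma)$,

$$N(\lambda)\lesssim L\sigma^{-1-\delta}\Sigma+(L\sigma/\lambda)^rN(\sigma). \tag{30}$$

For each $\tau=2^j\sigma$, apply Lemma 4 to the $\tau$-heavy pairs of frequency at most $2n^*$. Replace each resulting interval by all its neighbours, keeping the frequency. This gives a family $\mathcal A$ of total length
$$\lesssim L\sigma^{-1}\int_0^{2\pi}\phi_\sigma\,dx\le L\sigma^{-1-\delta}\Sigma.$$
Also let $\mathcal B$ be any family which $\sigma$-covers the $\sigma$-large pairs.

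Suppose that $(I,m)$ is $\lambda$-large, of generation $k$, and is not $\lambda$-covered by $\mathcal A$. Then $(I,n)$ is free whenever $|n-m|\le2^k$. Indeed, since $I$ is good, $F\lesssim L^2$ on the segments involved, so all the pairs in the definition are admissible. If one of them were heavy, $\mathcal A$ would contain a pair $(I',n')$ with $I\subset I'$ and $|n-n'|\le20L2^k$, and this would $\lambda$-cover $(I,m)$.

Write $T=B_mf$, and let $I^{(l)}$ be the interval of generation $l\le k$ containing $I$. Choose the first $l$ for which $(I^{(l)},m)$ is $\sigma$-covered by $\mathcal B$, or $m<\Lambda(\sigma)2^l$, or $l=k$. Then

$$A_{I^{(l)}}(T)\lesssim\sigma. \tag{31}$$

For $l>0$ this follows from (26), because $(I^{(l-1)},m)$ is not $\sigma$-large. For $l=0$ it follows from (19), because the normal equations $g_T\perp\mathcal T_m$ imply that $Tg_T^+\to0$ as $y\to\infty$.

By (26) and (31), $2^{k-l}\gtrsim\lambda/\sigma=\lambda^{-\delta}$. Since $\Lambda(\sigma)\asymp L$, this gives $2^{k-l}>2\Lambda(\sigma)$ for small $\lambda$. The last two alternatives in the choice of $l$ are thus impossible. So some $(I_0,n)\in\mathcal B$ has $I^{(l)}\subset I_0$ and $|m-n|\le\Lambda(\sigma)2^l$.

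Let $I_1\supset I$ have generation $l+\lceil\log_2\Lambda(\sigma)\rceil$. Then $|m-n|\le1/y_{I_1}\le2^k$, and $A_{I_1}(T)\lesssim L\sigma$ by (26). As $L\sigma/\lambda$ is small, Lemma 8 supplies $S\in M_n$ with
$$A_{I_1}(S)\le CL\sigma,\qquad A_I(S)\ge c\lambda.$$
Hence $(I_0,n)$ is free, and $I$ is bad for it in the sense of Lemma 7, with $s=CL\sigma$ and $\rho=c\lambda/s$.

Adjoin to $\mathcal A$ the maximal bad intervals of every free $(I_0,n)\in\mathcal B$, each with the frequency $n$. The resulting family $\lambda$-covers all the $\lambda$-large pairs, and Lemma 7 gives (30).

Now put $X(\lambda)=\lambda^{1+4\delta}N(\lambda)$. There is a constant $\lambda_0$ such that, for $\lambda\le\lambda_0$, (30) gives

$$X(\lambda)\le CL\lambda^{2\delta-\delta^2}\Sigma+CL^r\lambda^{4\delta^2}X(\lambda^{1+\delta})\le\Sigma+\tfrac12X(\lambda^{1+\delta}).$$

For fixed $n^*$ only finitely many pairs can ever be large, so $X$ is bounded. Iteration gives $X(\lambda_0)\le2\Sigma$, and therefore $N(\lambda_0)\lesssim\Sigma$.

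Thus, outside a set of measure $\lesssim\Sigma$, a point $x$ lies neither in $\Omega$ nor in the interval of any $\lambda_0$-large pair. For such $x$ and $\Lambda(\lambda_0)\le m\le n^*$, choose $I\ni x$ with $\Lambda(\lambda_0)\le my_I<2\Lambda(\lambda_0)$. Then
$$\langle|B_mf-f|^p\rangle_{z_I}\le F(z_I)+\lambda_0\lesssim1.$$
The kernels at $z_I$ and $x+i/m$ are comparable, so Lemma 1(iii) gives
$$w_m(x)|B_mf(x)|^p\lesssim1.$$
For $m<\Lambda(\lambda_0)$ the same bound follows from equivalence of norms, since $x\notin\Omega$ implies $\int_0^{2\pi}\phi\,dx\lesssim1$. Letting $n^*\to\infty$ and using $B_n(cf)=cB_nf$ proves (2).

Finally, if $S$ is a trigonometric polynomial, then $B_nf-f=B_n(f-S)-(f-S)$ for all large $n$. Also $w_n\to w>0$ almost everywhere. By (2) and Chebyshev's inequality,

$$\Big|\Big\{x\in[0,2\pi):\limsup_nw(x)|B_nf(x)-f(x)|^p>\alpha\Big\}\Big|\lesssim\frac1\alpha\int_0^{2\pi}|f-S|^pw\,dx.$$

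The right side can be made arbitrarily small, and so $B_nf\to f$ almost everywhere. Q.E.D.
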